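# The price of removing the lag from time-uniform PAC-Bayes bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-uniform PAC-Bayes bounds built from reverse submartingales lag behind their fixed-time versions: at time $t$ they use a moment generating function from an earlier time, which can be almost as early as $t/2$. Chugg, Wang and Ramdas left open whether the lag can be dropped while keeping their $\log\log t$ penalty. We show that it cannot, even for i.i.d. data and bounded losses, and we match our counterexamples with upper bounds for Lipschitz convex comparators. With the tuning $\lambda_t=t$, the worst-case penalty is $\frac12\log t$ to first order, half the price of a union bound. With $\lambda_t=\sqrt t$, over classes that converge uniformly at rate $t^{-a}$ with $0\le a<\frac12$, it has order $(\log t)^{(1-2a)/(2-2a)}$.

The same phenomenon occurs without any prior. The supremum of a bounded i.i.d. empirical process, centered at its mean, can violate the law of the iterated logarithm. We determine its worst-case almost sure fluctuations, up to absolute constants, as a function of the rate of uniform convergence.

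## 1 Introduction

PAC-Bayes inequalities control the risk of a randomized predictor through its empirical risk and its divergence from a prior (McAllester, 1998; Seeger, 2002; Catoni, 2007). Many of them are instances of one inequality of Germain et al. (2009), in which a convex function compares the two risks. The classical statements concern a sample size fixed in advance. More recent ones hold at all sample sizes at once (Balsubramani, 2015; Haddouche and Guedj, 2023; Jang et al., 2023).

Chugg, Wang and Ramdas (2023), hereafter CWR, give a general method for deriving such bounds. For convex comparators they apply a maximal inequality for reverse submartingales on each epoch $[2^k,2^{k+1})$, following Manole and Ramdas (2023). The resulting bound pays an iterated logarithm, and throughout an epoch it uses the moment generating function from the start of that epoch. After their Corollary 5.1, CWR note that they could not prove the version that uses the current time. Is that version true? If not, what does it cost to remove the lag?

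We answer both questions. Our counterexamples have two parts. A *clock* singles out different hypotheses at many different times within one epoch, and a supply of *coins* gives those hypotheses unrelated fluctuations. A class that converges uniformly cannot contain arbitrarily many independent fair coins, so its coins must be flipped rarely. Working out how rarely produces a fractional power of $\log t$.

### 1.1 Setting

A *problem* consists of i.i.d. data $Z_1,Z_2,\dots$, a countable parameter set $\Theta$, and a loss $f(z,\theta)\in[0,1]$. Write $R(\theta)$ for the risk, $\widehat R_t(\theta)$ for the empirical risk, and
$$S_t(\theta)=t\big(R(\theta)-\widehat R_t(\theta)\big),\qquad \|S_t\|=\sup_\theta|S_t(\theta)|.$$
A *comparator* is a function $\varphi:[0,1]^2\to[-1,1]$ that is convex and 1-Lipschitz in its first argument. Our counterexamples use linear comparators, which are jointly convex as CWR require. Put $\varphi_t(\theta)=\varphi(\widehat R_t(\theta),R(\theta))$.

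Fix a prior $\nu$ and positive numbers $(\lambda_t)$. Let $\bar t=2^{\lfloor\log_2t\rfloor}$ and $\mathsf{IL}_t=\log\big(\frac{\pi^2}{6}\log_2^2(2t)\big)$. CWR prove that with probability at least $1-\delta$, for all $t$ and all posteriors $\rho$,
$$\lambda_{\bar t}\,\mathbb E_\rho\varphi_t\le\log\mathbb E_\nu\mathbb E\,e^{\lambda_{\bar t}\varphi_{\bar t}}+D_{\rm KL}(\rho\|\nu)+\log(1/\delta)+\mathsf{IL}_t .$$
We ask for which penalties $r_t$ one can instead guarantee
$$\lambda_t\,\mathbb E_\rho\varphi_t\le\log\mathbb E_\nu\mathbb E\,e^{\lambda_t\varphi_t}+D_{\rm KL}(\rho\|\nu)+\log(1/\delta)+r_t .\tag{1}$$
By the Donsker–Varadhan formula, (1) holds for all $\rho$ exactly when the *excess*
$$X_t:=\log\mathbb E_\nu e^{\lambda_t\varphi_t}-\log\mathbb E_\nu\mathbb E\,e^{\lambda_t\varphi_t}$$
is at most $\log(1/\delta)+r_t$.

We measure the size of a class as follows. A *profile* is a nondecreasing function $H:[1,\infty)\to[1,\infty)$ such that $H(1)=1$ and $H(s)/\sqrt s$ is nonincreasing. These conditions make $H$ continuous. A problem has *complexity $H$* if
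$$\mathbb E\|S_s\|\le\sqrt s\,H(s)\quad\text{for all integers }s\ge1.$$
Every problem has complexity $H(s)=\sqrt s$. A profile is *proper* if $H(s)\to\infty$ and $H(s)/\sqrt s\to0$.

For $\ell\ge1$, let $s_\ell$ be the solution of $\sqrt s\,H(s)=\ell$, so that $\ell\le s_\ell\le\ell^2$. Define
$$\omega(\ell)=H(s_\ell),\qquad q_\ell=\frac{\ell}{s_\ell}=\frac{H(s_\ell)}{\sqrt{s_\ell}}=\frac{\omega(\ell)^2}{\ell}.\tag{2}$$
Since $\omega$ is nondecreasing and $q_\ell$ is nonincreasing, $\omega(\ell)\le\omega(b\ell)\le\sqrt b\,\omega(\ell)$ for $b\ge1$. Uniform convergence at rate $t^{-a}$ corresponds to
$$H(s)=s^{1/2-a},\qquad \omega(\ell)=\ell^{(1-2a)/(2-2a)}.$$

### 1.2 Contributions and Outline

Table 1 lists our results. Its first two rows show that (1) is false with $r_t=\mathsf{IL}_t$. The third concerns the analogous lag in Manole and Ramdas (2023), whose time-uniform bounds for convex functionals use the mean from about time $t/2$.

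| Quantity | Union bound | Worst-case size | Upper bound | Example |
|---|---|---|---|---|
| $X_t$ with $\lambda_t=t$ | $\log t$ | $\frac12\log t$ | Theorem 3.4 | Theorem 4.2 |
| $X_t$ with $\lambda_t=\sqrt t$ | $\sqrt{\log t}$ | $\omega(\log(et))+\sqrt{\log\log t}$ | Corollary 3.1 | Theorem 4.4 |
| $(\lVert S_t\rVert-\mathbb E\lVert S_t\rVert)/\sqrt t$ | $\sqrt{\log t}$ | $\omega(\log(eH(t)))+\sqrt{\log\log t}$ | Theorem 3.1 | Theorem 5.1 |

*Table 1: Almost sure sizes, in the sense of the limit superior. The first row has the optimal leading constant. The other two are optimal up to absolute constants for every proper profile.*

The general lag-free bound available so far is the union bound over time (Rodríguez-Gálvez et al., 2024, Section 4). For the Bernoulli KL comparator, Jang et al. (2023) avoid the lag by betting. Their bound also contains $\frac12\log t$, but there it takes the place of the log moment generating function. Ours is paid in addition to it.

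Among lower bounds, Li and Long (2026) show that the KL term of an anytime certificate is necessary up to $O(\log t)$, which leaves terms of our size undetermined. Corenflos (2026) finds an iterated-logarithm price of anytime validity for log-optimal e-processes.

The law of the iterated logarithm (LIL) in Banach spaces is well understood for the uncentered norm (Ledoux and Talagrand, 1991, Chapter 8; Einmahl and Li, 2008). When $\mathbb E\|S_t\|$ is polynomially larger than $\sqrt t$, those results do not describe the fluctuations around it, and we know of no earlier determination of their size. We borrow the phrase "law of the fractional logarithm" from Paquette and Zeitouni (2017), who found a different such law for random matrices.

*Outline.* Section 2 collects standard tools. Section 3 proves the upper bounds. Section 4 builds a clock from the prior and gives the PAC-Bayes counterexamples. Section 5 builds a clock from memorization and characterizes the profiles for which the centered LIL holds. Appendix A proves four auxiliary lemmas.

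## 2 Background

*Notation.* The letters $C$ and $c$ denote positive absolute constants that may change between appearances. For a function $g$, let $S_t(g)=\sum_{r\le t}g(Z_r)$. A *family* is a countable collection $(g_i)$ of mean-zero functions, each with values in an interval of length one. It has complexity $H$ if $\mathbb E\sup_i|S_s(g_i)|\le\sqrt sH(s)$ for all $s$.

Ville's inequality says that a nonnegative martingale with mean $w$ ever exceeds $w/\delta$ with probability at most $\delta$. We also use the bounded differences inequalities (Boucheron et al., 2013). If a function $V$ of $t$ independent variables changes by at most one when one variable changes, then
$$\operatorname{Var}V\le t/4,\qquad\mathbb Ee^{\eta(V-\mathbb EV)}\le e^{\eta^2t/8},\qquad\mathbb P(V>\mathbb EV+x)\le e^{-2x^2/t}.$$
The variance bound and Doob's $L^2$ inequality give, for any family,
$$\mathbb E\max_{u\le t}\sup_i|S_u(g_i)|\le2\,\mathbb E\sup_i|S_t(g_i)|+\sqrt t.\tag{3}$$

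**Lemma 2.1 (Talagrand's inequality with offsets).** *Let $(h_i)$ be countably many mean-zero functions with $|h_i|\le2$, and let $(a_i)$ be real numbers that are bounded above. Put $V=\sup_i\{S_t(h_i)+a_i\}$ and $v=t\sup_i\mathbb Eh_i^2+\mathbb E\sup_i|S_t(h_i)|$. Then for all $x>0$,*
$$\mathbb P(|V-\mathbb EV|>x)\le C\exp\Big(-\frac{cx^2}{v+x}\Big).$$

Appendix A.1 deduces this from Talagrand (1996). The next result can be found in Ledoux and Talagrand (1991, Chapter 3).

**Lemma 2.2 (Sudakov's inequality).** *If $(G_1,\dots,G_N)$ is a centered Gaussian vector with $\mathbb E(G_i-G_j)^2\ge\epsilon^2$ for $i\ne j$, then $\mathbb E\max_iG_i\ge c\,\epsilon\sqrt{\log N}$.*

## 3 General Bounds without a Lag

### 3.1 A Bound for Penalized Suprema

**Theorem 3.1 (Master lag-free bound).** *Let $(g_i)$ be a family of complexity $H$. For each $t$, let $(a_t(i))_i$ be deterministic real numbers that are bounded above, and put $W_t=\sup_i\{S_t(g_i)+a_t(i)\}$. With probability at least $1-\delta$, for all $t\ge1$,*
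$$\frac{|W_t-\mathbb EW_t|}{\sqrt t}\le C\,\omega(\log(et))+\sqrt{\log(1/\delta)+\mathsf{IL}_t}.$$
*If all offsets are zero, then $\omega(\log(et))$ may be replaced by $\omega(\log(eH(t)))$.*

The main step is to show that the fluctuations of a small subfamily at a late time are already visible at an early time.

**Lemma 3.2 (Comparison of sample sizes).** *For a family $g_1,\dots,g_N$, let $\mu(s)=\mathbb E\max_iS_s(g_i)$. For all integers $k,s\ge1$,*
$$\mu(ks)\le\sqrt k\,\big(3\mu(s)+6\log N\big).$$

The proof is in Appendix A.2. It applies Lindeberg's replacement method to a soft maximum, as in Chatterjee (2005), but compares the increments up to a constant factor. Part (b) below is of the same kind as Sudakov minoration for Rademacher processes (Ledoux and Talagrand, 1991, Chapter 4).

**Lemma 3.3.** *Consider a family of complexity $H$, and let $\ell\ge1$.*

*(a) Any $N\le e^{2\ell}$ members satisfy $\mathbb E\max_{i\le N}|S_t(g_i)|\le42\sqrt t\,\omega(\ell)$ for every $t$.*

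*(b) The family is covered by at most $e^\ell$ balls in $L^2$ of radius $C\sqrt{q_\ell}$, centered at members of the family.*

*Proof.* If $t\le s_\ell$, then (a) holds because $H(t)\le\omega(\ell)$. Otherwise apply Lemma 3.2 to the $2N\le e^{3\ell}$ functions $\pm g_i$, with $s=\lfloor s_\ell\rfloor$ and $k=\lceil t/s\rceil\le4t/s_\ell$. We have $\mu(s)\le\ell$, and $\mu$ is nondecreasing by Jensen's inequality. Hence
$$\mu(t)\le2\sqrt{t/s_\ell}\cdot21\ell=42\sqrt t\,\omega(\ell).$$

For (b), suppose that $N=\lfloor e^\ell\rfloor+1$ members are pairwise more than $\epsilon$ apart in $L^2$. By (a), the central limit theorem and Fatou's lemma, the limiting Gaussian vector satisfies $\mathbb E\max_i|G_i|\le42\,\omega(\ell)$. Lemma 2.2 gives $\epsilon\le C\omega(\ell)/\sqrt\ell=C\sqrt{q_\ell}$. For larger $\epsilon$, a maximal $\epsilon$-separated set therefore has at most $e^\ell$ members, and it provides the cover. ∎

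*Proof of Theorem 3.1.* Fix $n$, a number $1\le\ell\le\log(en)$, and a set $T$ of at most $e^{2\ell}$ integers in $[n,2n)$. We first show that
$$\mathbb E\max_{t\in T}|W_t-\mathbb EW_t|\le C\sqrt n\,\omega(\ell).\tag{4}$$
Use Lemma 3.3(b) to partition the indices into at most $e^\ell$ nonempty cells $I_j$ with centers $\bar g_j$. Put
$$V_{t,j}=\sup_{i\in I_j}\{S_t(g_i-\bar g_j)+a_t(i)\},\qquad w_t=\max_j\mathbb EV_{t,j}.$$
Since $W_t=\max_j\{S_t(\bar g_j)+V_{t,j}\}$,
$$\max_{t\in T}|W_t-w_t|\le\max_{t\le2n}\max_j|S_t(\bar g_j)|+\max_{t\in T}\max_j|V_{t,j}-\mathbb EV_{t,j}|.$$
The first term has mean at most $C\sqrt n\,\omega(\ell)$ by (3) and Lemma 3.3(a).

For the second term, note that $s_\ell\le\ell^2\le2n$. Thus (2) gives $\ell\le2nq_\ell$ and $\sqrt{2n}\,H(2n)\le2nq_\ell$. Lemma 2.1 therefore applies to each $V_{t,j}$ with $v\le Cnq_\ell$. There are at most $e^{3\ell}$ pairs $(t,j)$. Taking a union bound and integrating the tail, we find that the second term has mean at most
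$$C\big(\sqrt{nq_\ell\ell}+\ell\big)\le C\sqrt n\,\omega(\ell).$$
Replacing $w_t$ by $\mathbb EW_t$ at most doubles the total, which proves (4).

Let $D_n=\max_{n\le t<2n}|W_t-\mathbb EW_t|$. Taking $T$ to be the whole epoch gives $\mathbb ED_n\le C\sqrt n\,\omega(\log(en))$.

If the offsets vanish, take instead the grid $T=\{n,n+d,\dots\}\cap[n,2n)$, where $d=\lfloor n/H(n)^2\rfloor\ge1$. Then $|T|\le3H(n)^2$, so (4) applies with $\ell=\log(eH(n))$. Between grid points, $W_t$ moves by at most
$$\Delta=\max_{t\in T}\max_{u\le d}\sup_i|S_{t+u}(g_i)-S_t(g_i)|.$$
By (3) and the exponential moment bound for bounded differences,
$$\mathbb E\Delta\le2\sqrt dH(n)+\sqrt d+\sqrt{\tfrac d2\log|T|}\le4\sqrt n,$$
where we used $d|T|\le2n$. Since $D_n\le\max_{t\in T}|W_t-\mathbb EW_t|+\Delta+\mathbb E\Delta$, we get $\mathbb ED_n\le C\sqrt n\,\omega(\log(eH(n)))$.

Finally, $D_n$ changes by at most one with each observation, so $\mathbb P(D_n>\mathbb ED_n+\sqrt{nx})\le e^{-x}$. Take $n=2^k$ and $e^{-x}=\delta_k:=6\delta/(\pi^2(k+1)^2)$, and sum over $k\ge0$. ∎

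**Corollary 3.1 (Lag-free PAC-Bayes bound).** *For any problem of complexity $H$, and any prior, comparator and tuning, with probability at least $1-\delta$, for all $t\ge1$,*
$$X_t\le\frac{\lambda_t}{\sqrt t}\Big(C\,\omega(\log(et))+\sqrt{\log(1/\delta)+\mathsf{IL}_t}\Big).$$
*In particular, for $\lambda_t=\sqrt t$, inequality (1) holds with $r_t=\mathsf{IL}_t+C\omega(\log(et))$.*

*Proof.* Let $W_t=(t/\lambda_t)\log\mathbb E_\nu e^{\lambda_t\varphi_t}$. Each $\varphi(\cdot,R(\theta))$ is the supremum of countably many supporting lines $l_\theta$ with slopes in $[-1,1]$. By the Donsker–Varadhan formula,
$$W_t=\sup_{\rho,(l_\theta)}\Big\{t\,\mathbb E_\rho\, l_\theta(\widehat R_t(\theta))-\frac t{\lambda_t}D_{\rm KL}(\rho\|\nu)\Big\},$$
where $\rho\ll\nu$ may be taken finitely supported with rational weights. Each expression in braces equals $S_t(g)$ plus a deterministic number that is at most $t$, with $g$ in the absolutely convex hull of the centered losses. These functions $g$ form a family of complexity $H$. Jensen's inequality gives $X_t\le(\lambda_t/t)(W_t-\mathbb EW_t)$, and Theorem 3.1 applies. The last claim uses $\sqrt x\le x+\frac14$. ∎

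### 3.2 A Bound for Linear Tuning

Corollary 3.1 is weak when $\lambda_t=t$. For that tuning we reduce to forward martingales.

**Theorem 3.4.** *Let $\lambda_t=t$. For any problem, prior and comparator, with probability at least $1-\delta$, inequality (1) holds for all $t$ and $\rho$ with*
$$r_t=\tfrac12\log t+\mathsf{IL}_t+6.$$

We approximate a log-convex function by a sum of exponentials, an idea that goes back to Erdős and Kővári (1956). The proof of the following lemma is in Appendix A.3.

**Lemma 3.5.** *Let $\phi:[0,1]\to[-1,1]$ be convex and 1-Lipschitz, and let $n\ge1$. There is a set $\mathcal L$ of at most $7e^{3n}$ affine functions $l:[0,1]\to[-2,1]$ such that, for all $x\in[0,1]$ and $t\in[n,2n]$,*
$$e^{-2}e^{t\phi(x)}\le\sum_{l\in\mathcal L}e^{tl(x)}\le7e^{t\phi(x)}.$$

*Proof of Theorem 3.4.* Fix $n=2^k$ and apply the lemma to each $\varphi(\cdot,R(\theta))$. For each resulting pair $i=(\theta,l)$, define
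$$\kappa_i=\log\mathbb Ee^{l(f(Z,\theta))}\in[-2,1],\qquad M_t(i)=\exp\{t\,l(\widehat R_t(\theta))-t\kappa_i\}.$$
Since $l$ is affine, $M_t(i)$ is a martingale with mean one. For real $t$, put
$$\Psi(t)=\log\sum_i\nu(\theta)e^{t\kappa_i},\qquad\pi_t(i)=\nu(\theta)e^{t\kappa_i-\Psi(t)}.$$
The lemma gives $e^{X_t}\le7e^2\sum_i\pi_t(i)M_t(i)$ for integers $t\in[n,2n]$.

As in Shtarkov (1987), replace the moving weights by their envelope $w_i=\max_{t\in[n,2n]}\pi_t(i)$. Under $\pi_t$, the numbers $\kappa_i$ have mean $\Psi'(t)\in[-2,1]$ and variance $\Psi''(t)$. Also, $\partial_t\pi_t(i)=\pi_t(i)(\kappa_i-\Psi'(t))$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_iw_i\le1+\int_n^{2n}\sqrt{\Psi''(t)}\,dt\le1+\sqrt{3n}\le3\sqrt n.$$
Apply Ville's inequality to $\sum_iw_iM_t(i)$. With probability at least $1-\delta_k$, we have $e^{X_t}\le21e^2\sqrt n/\delta_k$ throughout the epoch. Sum over $k$ and use $21e^2<e^6$. ∎

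## 4 Lower Bounds via Priors

The last proof shows that removing the lag amounts to using a prior $\pi_t$ that moves with time. We now make it move quickly. The following lemma is our first clock.

**Lemma 4.1.** *Let $\epsilon\in(0,2]$ and $F_\lambda(y)=y^2+\frac{2\lambda}{\epsilon}y^{-\epsilon}$. If $m\ge1$ is an integer and $m^{2+\epsilon}\le\lambda\le(m+1)^{2+\epsilon}$, then*
$$\sum_{m'\ge1}e^{-F_\lambda(m')}\le Ce^{-F_\lambda(m)}.$$

*Proof.* The minimum of $F_\lambda$ is at $x=\lambda^{1/(2+\epsilon)}\in[m,m+1]$. The second derivative is $2+2(1+\epsilon)(x/y)^{2+\epsilon}$, which is at least $2$ everywhere and at most $98$ on $[m,x]$. Hence $F_\lambda(m)\le F_\lambda(x)+49$ and $F_\lambda(m')\ge F_\lambda(x)+(m'-x)^2$. ∎

### 4.1 Linear Tuning

**Theorem 4.2 (The constant $\frac12$ is optimal).** *Let $\lambda_t=t$ and $\varphi(x,y)=y-x$. For every $\epsilon\in(0,2]$, there are a problem with 0–1 losses and a prior such that, almost surely,*
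$$X_t\ge\frac{\log t}{2+\epsilon}-C\quad\text{for infinitely many }t.$$

In this example the lag-free version of the CWR bound fails with probability one, for every $\delta$. The proof shows that point-mass posteriors already violate it.

*Proof.* For a Bernoulli($p$) loss $f$, let $\psi(p)=\log\mathbb Ee^{p-f}=p+\log(1-p+p/e)$. Since $\psi(1/4)<\psi(1/2)$, for all large $m$ we can choose $p_m\in[1/4,1/2]$ with
$$\psi(p_m)=\psi(1/2)-\tfrac2\epsilon m^{-\epsilon}.$$
For each such $m$, create a group of $N_m$ hypotheses with Bernoulli($p_m$) losses. The numbers $N_m$ are chosen below. All losses are independent across hypotheses. Group $m$ has prior mass proportional to $e^{-m^2}$, divided evenly among its members.

Let $T_m=[m^{2+\epsilon},(m+1)^{2+\epsilon}]$, an interval of length $|T_m|\ge m^{1+\epsilon}$. For $\theta$ in group $m$, put $\Lambda_t(\theta)=S_t(\theta)-t\psi(p_m)$. Keep only $\theta$ in the first term of $X_t$, and apply Lemma 4.1 to the second. This gives
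$$X_t\ge\Lambda_t(\theta)-\log N_m-C\qquad(t\in T_m).\tag{5}$$

Now $e^{\Lambda_t(\theta)}$ is the likelihood ratio of an i.i.d. law $Q$ for the losses of $\theta$. Under $Q$, the increments of $\Lambda_t$ lie in $[-1,1]$ and have mean $d_m\ge c$. Indeed, this mean is a positive KL divergence that depends continuously on $p_m$.

Let $L_m$ be $d_m$ times the midpoint of $T_m$, and let $\sigma(\theta)$ be the first time that $\Lambda_t(\theta)\ge L_m$. By Kolmogorov's maximal inequality, with $Q$-probability $1-O(m^{-\epsilon})$,
$$|\Lambda_t(\theta)-d_mt|\le d_m|T_m|/4\quad\text{for all }t\le(m+1)^{2+\epsilon}.$$
For large $m$, this event forces $\sigma(\theta)\in T_m$. Since $\Lambda_\sigma\le L_m+1$, changing measure gives
$$\mathbb P(\sigma(\theta)\in T_m)=\mathbb E_Q\big[e^{-\Lambda_\sigma};\,\sigma\in T_m\big]\ge\tfrac12e^{-L_m-1}.$$

Choose $N_m=\lceil e^{L_m}/m\rceil$. With probability at least $c/m$, some member of group $m$ has $\sigma(\theta)\in T_m$. These events are independent, so infinitely many occur almost surely. When one occurs, (5) gives $X_\sigma\ge\log m-C$, and $\sigma\le(2m)^{2+\epsilon}$. ∎

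### 4.2 Square-Root Tuning

We must now respect a prescribed profile. Define
$$\tau_u(s)=H(u)\min\{1,\sqrt{s/u}\}\le H(s).$$
Call an increasing sequence $(u_k)$ *sparse* if, at each step, $H(u_k)$ at least doubles and $H(u_k)/\sqrt{u_k}$ at least halves. When $H$ is proper, every sufficiently fast-growing sequence is sparse. Summing geometric series over $u_k\le s$ and over $u_k>s$ shows that a sparse sequence satisfies
$$\sum_k\tau_{u_k}(s)\le4H(s).\tag{6}$$

For $J\ge3$ and $\ell=\log J$, a set of $J$ *rare coins* consists of the functions $\xi_j=B\varepsilon_j$, $j\le J$. Here $B\sim\text{Bernoulli}(q_\ell)$ and the uniform signs $\varepsilon_j$ are independent coordinates of the observation $Z$. Thus all the coins are flipped together, in a fraction $q_\ell$ of the rounds.

**Lemma 4.3 (Rare coins).**

*(a) For every $s$, $\ \mathbb E\max_j|S_s(\xi_j)|\le2\sqrt s\,\tau_{s_\ell}(s)$.*

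*(b) Let $n\ge J$, and let $t_1,\dots,t_J\in[n,2n]$ be deterministic times. With probability tending to one as $J\to\infty$, uniformly over these choices,*
$$\max_jS_{t_j}(\xi_j)\ge\tfrac12\sqrt n\,\omega(\ell)\quad\text{and}\quad\min_jS_{t_j}(\xi_j)\le-\tfrac12\sqrt n\,\omega(\ell).$$

The proof is in Appendix A.4.

**Theorem 4.4 (The term $\omega(\log(et))$ is necessary).** *Let $\lambda_t=\sqrt t$ and $\varphi(x,y)=y/2-x$. Let $H$ be proper or equal to $\sqrt s$, and let $\mathcal N\subseteq\mathbb N$ be infinite. There are a problem of complexity $H$, a prior, and an increasing sequence $n_k\in\mathcal N$ such that, almost surely, for all large $k$,*
$$\max_{n_k\le t\le2n_k}X_t\ge c\,\omega(\log(en_k)).$$

*Proof.* Let $I_k=\{m\in\mathbb N:n_k\le m^8\le2n_k\}$ and $J_k=|I_k|$. For large $n_k$ we have $n_k^{1/9}\le J_k\le n_k$. Attach a set of rare coins $(\xi_m)_{m\in I_k}$ to each block, independently across blocks.

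Choose $n_k$ so large that the blocks are disjoint and that Lemma 4.3(b), with the times $m^8$, fails with probability at most $2^{-k}$. If $H$ is proper, also make the sequence $s_{\log J_k}$ sparse. Set
$$\Theta=\bigcup_kI_k,\qquad\nu(m)\propto e^{-m^2},\qquad f(z,m)=\frac12+\frac2{m^2}-\frac{\xi_m(z)}8.$$
For proper $H$, this problem has complexity $H$ by Lemma 4.3(a) and (6). For $H(s)=\sqrt s$ there is nothing to check.

We have
$$\sqrt t\,\varphi_t(m)=\frac{S_t(\xi_m)}{8\sqrt t}-\frac{\sqrt t}4-\frac{\sqrt t}{m^2},\qquad\mathbb Ee^{S_t(\xi_m)/(8\sqrt t)}\le e^{1/128}.$$
At $t=m^8$, Lemma 4.1 with $\epsilon=2$ and $\lambda=m^4$ therefore gives
$$X_t\ge\frac{S_t(\xi_m)}{8\sqrt t}-C.$$
By the Borel–Cantelli lemma, for all large $k$ some $m\in I_k$ makes this at least $c\,\omega(\log J_k)-C$. The claim follows because $\omega(\log J_k)\ge c\,\omega(\log(en_k))\to\infty$. ∎

**Corollary 4.1 (When an iterated logarithm suffices).** *Let $H$ be proper and $\lambda_t=\sqrt t$. Then $X_t\le O(\log\log t)$ almost surely, for all problems of complexity $H$ and all priors and comparators, if and only if $H(s)=O(\log s)$.*

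*Proof.* Recall that $H(\ell)\le\omega(\ell)\le H(\ell^2)$. Sufficiency follows from Corollary 3.1. If $H(u_j)/\log u_j\to\infty$ along some sequence $u_j\to\infty$, apply Theorem 4.4 with $\mathcal N=\{\lceil e^{u_j}\rceil\}$. ∎

## 5 Lower Bounds via Memorization

In Section 4 the clock came from the interaction between the prior and the tuning. The norm $\|S_t\|$ has neither, so its clock must come from the data. We use hypotheses that memorize a set of points. With the right normalization, the best set is the sample itself, so the size of the best set tells the time.

**Theorem 5.1 (Large fluctuations of the centered norm).** *Let $H$ be proper, and let $\mathcal N\subseteq\mathbb N$ be infinite. There are a problem of complexity $H$ and an increasing sequence $n_k\in\mathcal N$ such that, almost surely, for all large $k$ and for each choice of sign,*
$$\max_{n_k\le t\le2n_k}\pm\big(\|S_t\|-\mathbb E\|S_t\|\big)\ge c\sqrt{n_k}\;\omega(\log(eH(n_k))).$$

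*Proof.* **One block.** For a large $n$, put
$$h=H(n)\le\sqrt n,\qquad J=\lfloor\sqrt h\rfloor,\qquad t_j=n+(j-1)\lfloor n/J\rfloor\quad(j\le J).$$
Let each observation contain $J$ rare coins and an independent uniform element $U$ of $\{1,\dots,n^4\}$. For each $j$ and each set $A\subseteq\{1,\dots,n^4\}$ of size $t_j$, define
$$g_{j,A}=\xi_j+\frac h{\sqrt{t_j}}\Big(\mathbf 1\{U\in A\}-\frac{t_j}{n^4}\Big).$$
These functions have mean zero and are bounded by $2$. Call the second summand the memory term.

Let $\mathbf x$ be the vector of centered counts of $U_1,\dots,U_s$, so that $\mathbb E\|\mathbf x\|_2\le\sqrt s$. Summed over $s$ observations, every memory term has absolute value at most $hs/\sqrt n$. By the Cauchy–Schwarz inequality, it is also at most $h\|\mathbf x\|_2$. Together with Lemma 4.3(a), this gives
$$\mathbb E\max_{j,A}|S_s(g_{j,A})|\le\sqrt s\,\big(2\tau_{s_{\log J}}(s)+\tau_n(s)\big).\tag{7}$$

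**The problem.** Take independent blocks with $n=n_1,n_2,\dots$, chosen so that both $(n_k)$ and $(s_{\log J_k})$ are sparse. For each function $g$ in each block, include a hypothesis with loss $\frac12-g/12$. By (6) and (7), this problem has complexity $H$. Write $W_t=\sup_g|S_t(g)|=12\|S_t\|$.

Fix a block $k$, drop its index, and put $\gamma=h\sqrt n/(32J)$. We may assume $\gamma\ge1$. Let $\mathcal A_k$ be the event that all of the following hold:

1. The values $U_1,\dots,U_{2n}$ of this block are distinct.
2. Its coins satisfy $|S_t(\xi_j)|\le\gamma$ for all $j$ and all $t\le2n$.
3. Every $g$ from another block satisfies $|S_t(g)|\le h\sqrt n/2$ for all $t\le2n$.
4. Its coins satisfy the conclusion of Lemma 4.3(b) at the times $t_j$.

We can choose the $n_k$ recursively so that $\mathbb P(\mathcal A_k^c)\le C2^{-k}$. Condition 1 fails with probability at most $2/n^2$. Condition 2 fails with probability at most $CJ^3/h^2\le C/\sqrt h$, by Kolmogorov's inequality. Condition 4 holds with probability tending to one.

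For condition 3, the earlier blocks form a fixed finite set of functions, so Kolmogorov's inequality handles them as $h\to\infty$. To handle the later blocks, require
$$q_{\log J_i}+h_i/\sqrt{n_i}\le2^{-i}/n_{i-1}\quad\text{for all }i\ge2,$$
which is possible because $H$ is proper. The left side bounds $\mathbb E\max_g|g(Z)|$ over block $i$. Hence the supremum of $|S_t(g)|$ over later blocks and $t\le2n_k$ has mean at most $2^{1-k}$, and Markov's inequality applies.

**The clock.** Work on $\mathcal A_k$ at time $t_j$. The summed memory term of $g_{j',A}$ is at least $-1$ and at most
$$\frac{h\min(t_j,t_{j'})}{\sqrt{t_{j'}}}=h\sqrt{t_j}\,\sqrt{\frac{\min(t_j,t_{j'})}{\max(t_j,t_{j'})}}.$$
If $j'\ne j$, the ratio under the last root is at most $1-1/(4J)$. This bound is then at most $h\sqrt{t_j}-4\gamma$. If $j'=j$, the maximum is attained at $A=\{U_1,\dots,U_{t_j}\}$ and equals the deterministic number
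$$b_j=h\sqrt{t_j}\,(1-t_j/n^4)\ge h\sqrt{t_j}-\gamma.$$

Now add the coins. Index $j$ attains at least $h\sqrt{t_j}-2\gamma>h\sqrt n/2$, while every other index attains at most $h\sqrt{t_j}-3\gamma$. No sum in the block is below $-2\gamma$. By condition 3, therefore,
$$W_{t_j}=b_j+S_{t_j}(\xi_j)\quad\text{for all }j\le J,\text{ on }\mathcal A_k.\tag{8}$$

**Centering.** We have $\operatorname{Var}W_{t_j}\le8n$ by bounded differences, and $\operatorname{Var}S_{t_j}(\xi_j)\le2n$. By Chebyshev's inequality, each of the events
$$|W_{t_j}-\mathbb EW_{t_j}|\le6\sqrt n,\qquad|S_{t_j}(\xi_j)|\le3\sqrt n$$
has probability at least $7/9$. For large $k$, these two events and $\mathcal A_k$ have a common point. Evaluating (8) there gives $|\mathbb EW_{t_j}-b_j|\le9\sqrt n$.

By (8) and condition 4, on $\mathcal A_k$,
$$\max_j\pm\big(W_{t_j}-\mathbb EW_{t_j}\big)\ge\sqrt n\,\big(\tfrac12\omega(\log J)-9\big).$$
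Finally, $\omega(\log J)\ge c\,\omega(\log(eh))\to\infty$, and almost surely $\mathcal A_k$ holds for all large $k$. ∎

**Corollary 5.1 (Law of the fractional logarithm).** *Let $H$ be proper. Almost surely,*
$$\limsup_{t\to\infty}\frac{\big|\,\|S_t\|-\mathbb E\|S_t\|\,\big|}{\sqrt t\,\big(\omega(\log(eH(t)))+\sqrt{\log\log t}\big)}$$
*is at most $C$ for every problem of complexity $H$, and at least $c$ for some such problem. In particular, under the constraint $\mathbb E\|S_t\|\le t^{1-a}$ with $0<a<\frac12$, the worst-case order of the fluctuations is*
$$\sqrt t\,(\log t)^{\frac{1-2a}{2-2a}}.$$

*Proof.* For the upper bound, apply Theorem 3.1 to the centered losses and their negatives, and let $\delta\to0$.

For the lower bound, let $\mathcal N$ be the set of $n\ge3$ with $\omega(\log(eH(n)))\ge\sqrt{\log\log n}$. If $\mathcal N$ is infinite, use Theorem 5.1, noting that the denominator changes by a bounded factor between $n$ and $2n$. Otherwise, use a single fair coin and the classical LIL. ∎

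The same argument, with Corollary 3.1 and Theorem 4.4, gives the second row of Table 1.

**Corollary 5.2 (Threshold for the centered LIL).** *Let $H$ be proper. Every problem of complexity $H$ satisfies $\|S_t\|-\mathbb E\|S_t\|=O(\sqrt{t\log\log t})$ almost surely if and only if*
$$\omega(\log(eH(t)))=O\big(\sqrt{\log\log t}\big).$$

*Proof.* Sufficiency follows from Corollary 5.1. If the condition fails, apply Theorem 5.1 to a set $\mathcal N$ along which the ratio of the two sides diverges. ∎

Since $H(\ell)\le\omega(\ell)\le H(\ell^2)$, this criterion involves $H$ composed with its own logarithm. It holds when $H(s)=\exp\{(\log\log s)^\beta\}$ for large $s$, for every $\beta>0$. It fails when $H(s)=\exp\{(\log s)^\beta\}$ for large $s$, for every $\beta\in(0,1)$. The centered LIL therefore extends beyond all polylogarithmic profiles, but it is lost before any polynomial one.

## 6 Summary

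The lag in the reverse submartingale bound of CWR cannot be removed at an iterated-logarithm price in general. With linear tuning, the worst-case price is $\frac12\log t$. With square-root tuning, and for the centered supremum of an empirical process, it is set by the function $\omega$. This function measures how strongly a given number of hypotheses can fluctuate without violating the rate of uniform convergence at a smaller sample size.

Our results involving $\omega$ are sharp only up to absolute constants, and we have not determined the best penalty for tunings between $\sqrt t$ and $t$. The PAC-Bayes lower bounds are also worst-case statements over comparators. Particular comparators can do better, as the bound of Jang et al. (2023) shows.

## A Omitted Proofs

### A.1 Proof of Lemma 2.1

Talagrand (1996, Theorem 1.4) states the following for independent observations and countably many functions bounded in absolute value by $b$, not necessarily centered. If $V=\sup_i\sum_rh_i(Z_r)$ and $v'=\mathbb E\sup_i\sum_rh_i(Z_r)^2$, then
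$$\mathbb P(|V-\mathbb EV|\ge x)\le C\exp\Big\{-\frac{x}{Cb}\log\Big(1+\frac{bx}{v'}\Big)\Big\}.$$
For our mean-zero functions, symmetrization and the contraction principle give $v'\le Cv$ (Boucheron et al., 2013, Chapter 11). Since $\log(1+y)\ge y/(1+y)$, this proves the lemma without offsets.

To include offsets, first suppose that the index set is finite. Append $M$ deterministic observations, on each of which $h_i$ takes the value $a_i/M$. For large $M$ the functions are still bounded by $2$, and $v'$ grows by at most $\max_ia_i^2/M$. Let $M\to\infty$. The countable case follows by monotone convergence of $V$ and $\mathbb EV$. ∎

### A.2 Proof of Lemma 3.2

Let $F(x)=\log\sum_{i\le N}e^{x_i}$ and $Y=\frac12(g_i(Z))_{i\le N}$. Let $Y'$ be the sum of $k$ independent copies of $Y$, divided by $3\sqrt k$. We claim that
$$\mathbb EF(x+Y')\le\mathbb EF(x+Y)\quad\text{for all }x\in\mathbb R^N.\tag{9}$$
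Write $\langle\cdot\rangle$ for the average over $i$ with weights proportional to $e^{x_i}$. Put $\tilde Y_i=Y_i-\langle Y\rangle\in[-1,1]$ and $v_i=\mathbb E\tilde Y_i^2$, and define $\tilde Y'$ in the same way. We use
$$1+y+y^2/3\le e^y\le1+y+y^2\qquad(|y|\le1).$$
Since $\mathbb E\langle Y\rangle=0$ and $\langle\tilde Y\rangle=0$,
$$\mathbb EF(x+Y)-F(x)=\mathbb E\log\langle e^{\tilde Y}\rangle\ge\mathbb E\log\big(1+\langle\tilde Y^2\rangle/3\big)\ge\langle v\rangle/4.$$
On the other hand, $\mathbb Ee^{\tilde Y'_i}\le(1+v_i/(9k))^k\le1+2v_i/9$. By Jensen's inequality,
$$\mathbb EF(x+Y')-F(x)\le\log\langle\mathbb Ee^{\tilde Y'}\rangle\le2\langle v\rangle/9.$$
This proves (9).

Now take a sum of $s$ independent copies of $Y'$ and replace them one at a time by copies of $Y$, applying (9) conditionally on the other summands. Since $\max_ix_i\le F(x)\le\max_ix_i+\log N$, we obtain
$$\frac{\mu(ks)}{6\sqrt k}\le\frac{\mu(s)}2+\log N.\qquad∎$$

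### A.3 Proof of Lemma 3.5

At each point of $[0,1]$, choose a supporting line $l$ with slope in $[-1,1]$. Its values on $[0,1]$ lie in $[-2,1]$. The set $\{\phi-l\le1/n\}$ is an interval containing a relative neighborhood of the point of contact. By compactness, finitely many of these intervals cover $[0,1]$.

Take a minimal such cover $I_1,\dots,I_K$, ordered from left to right, with lines $l_r$ and contact points $x_r$. The covering property gives the lower bound.

By minimality, $I_r$ and $I_{r+2}$ are disjoint. The affine function $l_{r+2}-l_r$ is therefore below $-1/n$ at $x_r$ and to its left, and above $1/n$ at $x_{r+2}$ and to its right. Fix $x$, and divide the lines into four groups according to the parity of $r$ and whether $x_r\le x$. Within each group, the values $l_r(x)$ are at most $\phi(x)$ and are at least $1/n$ apart. Thus
$$\sum_re^{tl_r(x)}\le\frac{4e^{t\phi(x)}}{1-e^{-1}}\le7e^{t\phi(x)}.$$
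At $t=n$ this inequality also gives $K\le7e^{3n}$. ∎

### A.4 Proof of Lemma 4.3

Let $K_s=\sum_{r\le s}B_r$. Given the $B_r$, each $S_s(\xi_j)$ is a sum of $K_s$ uniform signs. The conditional mean of $\max_j|S_s(\xi_j)|$ is thus at most $\min\{K_s,\sqrt{2K_s\log(2J)}\}$. Taking expectations gives
$$\mathbb E\max_j|S_s(\xi_j)|\le\min\{q_\ell s,\,2\sqrt{q_\ell s\ell}\}\le2\sqrt s\,\tau_{s_\ell}(s),$$
which is (a).

For (b), note that $q_\ell\ge1/\ell$, so $nq_\ell\ge n/\log n$. By Chebyshev's inequality, $K_n\ge nq_\ell/2$ with probability tending to one. Condition on values of the $B_r$ for which this holds. The variables $S_{t_j}(\xi_j)$ are then independent, and each is a sum of $K_{t_j}\ge K_n$ signs. With $G$ standard normal, the Berry–Esseen theorem gives, for large $J$,
$$\mathbb P\Big(S_{t_j}(\xi_j)\ge\sqrt{K_{t_j}\ell/2}\ \Big|\ (B_r)\Big)\ge\mathbb P\big(G\ge\sqrt{\ell/2}\big)-CK_n^{-1/2}\ge\tfrac12J^{-1/3}.$$
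The last step uses $\mathbb P(G\ge\sqrt{\ell/2})=J^{-1/4+o(1)}$ and $K_n^{-1/2}\le J^{-1/2+o(1)}$. Except with conditional probability at most $\exp(-J^{2/3}/2)$, some $j$ therefore satisfies
$$S_{t_j}(\xi_j)\ge\sqrt{nq_\ell\ell/4}=\tfrac12\sqrt n\,\omega(\ell).$$
The claim about the minimum follows by symmetry. ∎
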